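# Does randomization justify the textbook interval? Notes on regression adjustment with many covariates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freedman (2008) objected that OLS adjustment of a completely randomized experiment gives a biased estimate and an inconsistent standard error. Lin (2013) answered the two objections separately, for a fixed number of covariates. With many covariates the bias can be as large as the standard error, and this paper asks whether the second defect then makes up for the first. The results concern asymptotic coverage of the finite-population average treatment effect by two-sided intervals of level at least 91.7 percent. Potential outcomes are arbitrary apart from a Lindeberg condition. When the leverages $h_i$ are uniformly small, the sandwich interval for the usual (noninteracted) adjustment is valid for all such outcomes if and only if $\lim\sum_i(h_i-\bar h)^2\le1$. With equal groups and $K$ jointly normal covariates, $K/n\to\alpha\in(0,1)$, the conventional interval is valid if and only if $\alpha\le1/3$. For those covariates the HC3 interval is valid for every $\alpha$, with equal or unequal groups. Adding treatment–covariate interactions can forfeit the protection.

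## 1. Introduction

The textbook analysis of an experiment regresses the outcome on a treatment dummy and baseline covariates, and reports the coefficient plus or minus 1.96 standard errors. Freedman (2008) studied this practice under Neyman's randomization model. He found that the estimate is biased and the conventional standard error is inconsistent, although with two equal groups the latter errs on the safe side. Lin (2013) showed that the sandwich standard error is consistent or conservative for any allocation. He also argued that the bias is negligible in large samples.

That argument holds the number of covariates $K$ fixed. Once $K$ is of order $\sqrt n$, the bias need not be negligible, and later work has concentrated on removing it.

Two of Lin's formulas suggest another approach. The leading bias of the usual adjustment (his Section 7.3) and the excess in its estimated variance (his Theorem 2) both come from variation in the treatment effect. Neither is present when the effect is constant. Is the excess always large enough to pay for the bias?

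The answer depends on the covariates, and it has sharp thresholds. Consider two-sided intervals of level at least 91.7 percent. Call an interval valid if it attains its level asymptotically for all outcomes satisfying a Lindeberg condition. This paper shows the following.

1. With uniformly small leverages, the sandwich interval for the usual adjustment is valid exactly when the limiting sum of squared centered leverages is at most one.
2. With equal groups and leverages bounded away from one, validity of the conventional interval is equivalent to an explicit inequality for the hat matrix. With proportionally many normal covariates it reduces to $\lim K/n\le1/3$.
3. For the same normal covariates, the HC3 interval is valid whenever $\lim K/n<1$, with equal or unequal groups.
4. With unequal groups, the interacted estimator can undercover badly for covariates under which the usual adjustment is valid.

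No regression model is assumed, and no bias correction is made.

### 1.1. Precedents

The closest work is Lei and Ding (2021), on the interacted estimator. They express its bias through the leverages and prove asymptotic normality when $K\max_i h_i\to0$, which forces $K=o(\sqrt n)$. They also note that nearly equal leverages make the bias negligible, which extends the range to about $n^{2/3}$. Corrected estimators are developed there and by Chiang, Matsushita and Otsu (2023), Chang, Middleton and Aronow (2024), and Song (2025). Lu, Yang and Wang (2023) reach $K$ proportional to $n$ with a debiased estimator and a new variance estimator. In these coverage results the remaining bias is negligible. Here the estimator and standard errors are the ordinary ones, and the bias remains in the limit.

Under independent sampling and an approximately linear model, Cattaneo, Jansson and Newey (2018) show that with many covariates HC3 is conservative while other sandwich estimators can fail. Kelley and Wager (2026) find second-order reasons to prefer the usual adjustment in some fixed-$K$ settings. The spread of the leverages appears in another robustness problem in Box and Watson (1962).

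Two ideas in the proofs are borrowed. Kaplan and Liu (2024) show that, at levels of 91.7 percent and above, a biased normal estimator has at least nominal coverage if its root mean squared error is used as the standard error. Lu, Yang and Wang (2023) handle quadratic forms in the assignments with Hájek's (1960) coupling, as is done below.

## 2. Basic framework

### 2.1. The Neyman model with many covariates

Subject $i=1,\dots,n$ has fixed potential outcomes $a_i,b_i$ and a fixed row vector $z_i$ of $K$ covariates. A simple random sample of $n_A$ subjects receives treatment $A$, indicated by $T_i=1$, and the rest receive $B$. We observe $Y_i=a_iT_i+b_i(1-T_i)$. The target is $\mathrm{ATE}=\bar a-\bar b$. Write
$$p=n_A/n,\qquad q=1-p,\qquad \gamma=(q-p)/\sqrt{pq}.$$

Assume the matrix with rows $(1,z_i)$ has rank $K+1$. Let $H$ be its hat matrix and $M=I-H$. The leverages $h_i=H_{ii}$ have mean $\bar h$ and maximum $h_{\max}$. Put $m_i=1-h_i$ and
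$$\lambda^2=\sum_{i=1}^n(h_i-\bar h)^2 .$$
These quantities are known before random assignment.

Below, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the operator norm and $\circ$ the coordinatewise product. $G$ is a standard normal variable, with distribution function $\Phi$ and density $\phi$.

### 2.2. Estimators and intervals

The usual adjusted estimator $\widehat{\mathrm{ATE}}_{\rm adj}$ is the coefficient on $T_i$ in the OLS regression of $Y_i$ on $1$, $T_i$ and $z_i$. The estimator $\widehat{\mathrm{ATE}}_{\rm interact}$ adds the regressors $T_i(z_i-\bar z)$.

We consider the conventional OLS standard error and four sandwich standard errors. HC0, HC1, HC2 and HC3 multiply the $i$th squared residual by $1$, $n/(n-k)$, $(1-\hat h_i)^{-1}$ and $(1-\hat h_i)^{-2}$. Here $k$ and $\hat h_i$ are the number of regressors and the leverage in the fitted regression.

An interval is an estimate plus or minus $c$ standard errors. An undefined interval counts as a miss. **Throughout, $c\ge\sqrt3$ is fixed.** This includes every nominal level $2\Phi(c)-1$ of 91.7 percent or more. Until Section 5, all intervals are centered at $\widehat{\mathrm{ATE}}_{\rm adj}$.

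## 3. A connection between bias and conservativeness

This section is informal. In terms of leverages, Lin's leading bias term is
$$-\frac1n\sum_i(h_i-\bar h)(a_i-b_i-\mathrm{ATE}).$$
The sandwich estimator overstates the variance by about
$$\frac1{n^2}\sum_i(a_i-b_i-\mathrm{ATE})^2 .$$
By Cauchy–Schwarz, the squared bias is at most $\lambda^2$ times this excess. If $\lambda\le1$, the estimated variance is therefore at least the mean squared error, and Kaplan and Liu's inequality gives coverage. If $\lambda>1$, a small variation in the effect, proportional to leverage, adds more to the squared bias than to the excess. Coverage then drops.

Both formulas fail when $K$ is proportional to $n$. Estimation of the slopes then adds variance, and the residuals reveal only part of the heterogeneity. Section 4.3 accounts for these effects.

## 4. Asymptotic coverage

### 4.1. Assumptions for asymptotics

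We consider a sequence of populations with $n\to\infty$, in which $K$ may grow.

**Condition 1.** $p\to p_A\in(0,1)$. The design is *balanced* if $p_A=1/2$.

**Condition 2.** $\limsup h_{\max}<1$.

The error and standard errors of $\widehat{\mathrm{ATE}}_{\rm adj}$ depend on the outcomes only through
$$e=M(pa+qb),\qquad d_i=\sqrt{pq}\,(a_i-b_i-\mathrm{ATE}).$$
Every pair with $Me=e$ and $\sum_id_i=0$ can occur. Call the outcomes *regular* if $s^2=|e|^2+|d|^2>0$ and
$$\delta=\max_i(|e_i|+|d_i|)/s\to0 .$$
This is a Lindeberg condition: no subject accounts for a fixed share of the squared prediction errors.

For a given sequence of covariates and group sizes, an interval is *valid* if the lower limit of its coverage is at least $2\Phi(c)-1$ for every regular sequence of outcomes. Equivalently, this holds uniformly over $\{\delta\le\delta_n\}$ for every $\delta_n\to0$. The outcomes may be chosen with full knowledge of the covariates.

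### 4.2. Asymptotic results

Proofs are in the Appendix.

**Theorem 1.** *Assume Condition 1, $h_{\max}\to0$ and $\lambda\to\lambda_\infty\in[0,\infty]$. Consider any sandwich interval or, in a balanced design, the conventional interval.*

*(a) The interval is valid if and only if $\lambda_\infty\le1$.*

*(b) If $\lambda_\infty<c$, the lower limit of its coverage for regular outcomes is at least*
$$\min_{0\le t\le1}P\big(|\sqrt{1-t}\,G+\lambda_\infty\sqrt t|\le c\big).\tag{4.1}$$
*In a balanced design this bound is attained.*

*(c) If the design is balanced and $\lambda_\infty>c$, coverage tends to zero for some regular outcomes.*

**Remarks.** (i) Under Lin's conditions, $\lambda^2\le(K+1)h_{\max}\to0$. In general $\lambda=\mathrm{CV}\cdot(K+1)/\sqrt n$, where CV is the coefficient of variation of the leverages. The threshold is thus $K+1=\sqrt n/\mathrm{CV}$.

(ii) Lin (2013, Section 7) checks coverage by simulating a constant effect, and checks separately for bias due to heterogeneity. In the setting of Theorem 1, regular outcomes with a constant effect always give nominal limiting coverage. That scenario is therefore asymptotically least favorable exactly when $\lambda_\infty\le1$.

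The next result does not require small leverages.

**Theorem 2.** *Assume Conditions 1 and 2.*

*(a) In a balanced design, the conventional interval is valid if and only if $\liminf R(d)\ge0$ for every sequence of unit vectors $d$ with $\sum_id_i=0$ and $\max_i|d_i|\to0$, where*
$$R(d)=\sum_im_i^2d_i^2-\sum_{i\ne j}H_{ij}^2d_id_j-\Big(\sum_ih_id_i\Big)^2 .$$

*(b) Suppose that, for all large $n$,*
$$\lambda^2+4h_{\max}\le1.\tag{4.2}$$
*Then the HC3 interval is valid for any $p_A$, and the conventional interval is valid if the design is balanced.*

Inequality (4.2) is the only restriction on the covariates in part (b). It allows $K$ to be a fixed fraction of $n$, and it can be checked from the diagonal of the hat matrix.

### 4.3. Proportionally many covariates

**Condition 3.** For some $\alpha\in(0,1)$ and $\Lambda<\infty$,
$$\max_i|h_i-\alpha|\to0,\qquad\lambda^2\to\Lambda,\qquad\|\Theta\|\to0,$$
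where $\Theta_{ii}=0$ and $\Theta_{ij}=H_{ij}^2-\alpha(1-\alpha)/n$ for $i\ne j$.

**Theorem 3.** *Assume Conditions 1 and 3.*

*(a) In a balanced design, the conventional, HC1 and HC2 intervals are valid if and only if $\Lambda\le(1-\alpha)^2$. Their smallest limiting coverage over regular outcomes is*
$$\min_{0\le t\le1}P\Big(\Big|\sqrt{1-(1-\alpha)t}\,G+\sqrt{\Lambda t/(1-\alpha)}\Big|\le c\Big).\tag{4.3}$$

*(b) For any $p_A$, the HC3 interval is valid if $\Lambda\le1-\alpha(1-\alpha)$.*

*(c) The HC0 interval is not valid. If $p_A\ne1/2$, neither are the conventional, HC1 and HC2 intervals.*

Now let the covariates be drawn at random once and then held fixed. Coverage still refers only to random assignment. Validity now means that, for every $\delta_n\to0$, the worst coverage over $\{\delta\le\delta_n\}$ is at least $2\Phi(c)-1-o_P(1)$ with respect to the covariate draw.

**Corollary 3.1.** *Assume Condition 1 and $K/n\to\alpha\in(0,1)$. Let the entries $z_{ik}$ be independent draws from a fixed symmetric sub-Gaussian distribution with variance 1 and fourth moment $\mu$. Then Condition 3 holds in probability, and Theorem 3 applies, with*
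$$\Lambda=2\alpha(1-\alpha)+(\mu-3)\alpha(1-\alpha)^2 .$$
*In a balanced design, the conventional interval is valid if and only if $\alpha\le1/3$ for normal covariates, and if and only if $\alpha\le1/2$ for random signs. In both cases the HC3 interval is valid for all $\alpha$ and $p_A$.*

**Remarks.** (i) Invertible affine transformations of $z_i$ do not change $H$. The normal case thus covers any mean and any nonsingular covariance matrix.

(ii) The bias is not negligible below the threshold. Take normal covariates, a balanced design, $e=0$ and $d_i\propto h_i-\bar h$. By (A.6) below, the limiting distribution of the estimator is centered $\sqrt2$ standard deviations from ATE, for every $\alpha$. The conventional interval is nevertheless valid up to $\alpha=1/3$.

(iii) The value $1/3$ relies on normal covariates having nearly equal leverages. For other covariates the limit can come at $K$ of order $\sqrt n$, as Theorem 1 shows.

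Table 1 evaluates the two worst-case formulas.

**Table 1.** Worst limiting coverage (percent) of the conventional 95 percent interval in a balanced design

| Small leverages: $\lambda_\infty$ | Formula (4.1) | Normal covariates: $\alpha$ | Formula (4.3) |
|---|---|---|---|
| at most 1 | 95.0 | at most 1/3 | 95.0 |
| 1.25 | 93.4 | 0.40 | 94.3 |
| 1.50 | 89.6 | 0.50 | 91.3 |
| 1.75 | 81.1 | 0.75 | 80.2 |

## 5. Adjustment with interactions

In an unbalanced design, $\widehat{\mathrm{ATE}}_{\rm interact}$ can be biased under a constant effect, when there is no excess variance to pay for the bias. The relevant index is $\lambda^*=|Mh|\le\lambda$, where $h$ is the vector of leverages.

For this estimator, put $a^*=Ma$ and $b^*=Mb$. Call the outcomes regular if $\max_i(|a_i^*|+|b_i^*|)/(|a^*|+|b^*|)\to0$.

**Theorem 4.** *Assume Condition 1, $h_{\max}\to0$, $Kh_{\max}=O(1)$ and $\lambda^*\to\lambda^*_\infty$. Each sandwich interval for $\widehat{\mathrm{ATE}}_{\rm interact}$ is valid if and only if either $\lambda^*_\infty=0$, or the design is balanced and $\lambda_\infty^*\le1$.*

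*If $\lambda^*_\infty>0$, the outcomes $a=b=Mh$ are regular, and the $t$-statistic converges in distribution to $G-\lambda^*_\infty\lim\gamma$.*

**Example.** Let $n=K^2$, with $K$ a multiple of 20, and let $p=0.1$. Half the subjects have $z_i=0$. The others are divided equally among the $2K$ vectors with one entry $\pm1$ and the rest zero. Then $h_i-\bar h=\pm K/n$ and $\lambda=\lambda^*=1$.

By Theorem 1, the sandwich interval for the usual adjustment is valid for all regular outcomes. Now suppose treatment has no effect and the outcome is the indicator of $z_i=0$. Then $Ma=Mb$ is proportional to $Mh$, and $\gamma=8/3$. The interacted 95 percent interval has limiting coverage
$$P(|G+8/3|\le1.96)\approx0.24 .$$

## 6. Further remarks

The protection found here has limits. It concerns the average effect for the subjects in the experiment. For a superpopulation average, the excess variance is needed to account for sampling. It is also two-sided: a small amount of heterogeneity moves the estimate at first order but adds excess variance only at second order, so the two tails are not separately protected.

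The results are asymptotic, and they concern coverage and not precision. The conditions for HC3 in Theorems 2 and 3 are sufficient and are not claimed to be necessary.

Within these limits, the usual adjustment is justified by randomization in a wider range of cases than its bias would suggest. Whether a proposed list of covariates satisfies (4.2) can be settled before anyone is assigned to treatment.

## Appendix: Proofs

Coverage is unaffected by rescaling the outcomes, so we keep $s$ bounded away from zero and infinity. Constants $C$ do not depend on $n$. We pass to subsequences on which bounded quantities converge without further comment.

### A.1. A normal approximation

Let $x_i=(T_i-p)/\sqrt{pq}$, so that $x_i^2=1+\gamma x_i$. Put
$$u=Mx,\qquad r=e+M(x\circ d),\qquad\nu=n-K-1 .$$
Let $\tilde x$ have independent coordinates distributed as $x_i$, and define $\tilde u,\tilde r$ from $\tilde x$ in the same way. Define
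$$\beta=\sum_im_id_i,\qquad \ell_i=e_i+\gamma m_id_i,\qquad\omega=\sum_{i<j}H_{ij}^2(d_i+d_j)^2,\qquad v=|\ell|^2+\omega .$$
Since $\sum_id_i=0$,
$$\beta=-\sum_i(h_i-\bar h)d_i,\qquad|\beta|\le\lambda|d|.\tag{A.1}$$
Since $\sum_{j\ne i}H_{ij}^2=h_im_i$,
$$\omega=\sum_ih_im_id_i^2+\sum_{i\ne j}H_{ij}^2d_id_j,\qquad\Big|\sum_{i\ne j}H_{ij}^2d_id_j\Big|\le\sum_ih_im_id_i^2.\tag{A.2}$$
Finally, let
$$V=|e|^2+\sum_im_id_i^2\quad\text{(conventional)},\qquad V=\sum_iw_iE(\tilde u_i^2\tilde r_i^2)\quad\text{(sandwich)},$$
where $w_i=1,\ n/\nu,\ m_i^{-1},\ m_i^{-2}$ for HC0 through HC3.

**Lemma 1.** *Assume Conditions 1 and 2, regular outcomes and $\beta=o(\sqrt n)$. Then*
$$\nu\sqrt{pq}\,(\widehat{\mathrm{ATE}}_{\rm adj}-\mathrm{ATE})=(1+o_P(1))(\beta+W),\qquad\nu^2pq\,\mathrm{SE}^2=V+o_P(1),$$
*where $W$ converges in distribution to $N(0,\lim v)$ along any subsequence on which $v$ converges.*

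*Proof.* We have $Y=pa+qb+\sqrt{pq}\,\mathrm{ATE}\,x+x\circ d$. Put $N=x'r$ and $D=|u|^2$. By the Frisch–Waugh theorem,
$$\sqrt{pq}\,(\widehat{\mathrm{ATE}}_{\rm adj}-\mathrm{ATE})=N/D,\qquad\hat\varepsilon=r-(N/D)u,\qquad\hat h_i=h_i+u_i^2/D,$$
where $\hat\varepsilon$ is the residual vector. The quantity $pq\,\mathrm{SE}^2$ is $|\hat\varepsilon|^2/\{(\nu-1)D\}$ in the conventional case. In the sandwich case it is $\sum_i\hat w_iu_i^2\hat\varepsilon_i^2/D^2$, with the multipliers $\hat w_i$ of Section 2.2.

Using $x_i^2=1+\gamma x_i$ gives
$$N=\beta+W,\qquad W=\ell'x+\tfrac12x'Qx,$$
where $Q_{ij}=M_{ij}(d_i+d_j)$ for $i\ne j$ and $Q_{ii}=0$. With $\Delta=\operatorname{diag}(d)$, we have $Q=M\Delta+\Delta M-2\operatorname{diag}(m_id_i)$. Hence $\|Q\|\le C\delta$. Also $\operatorname{tr}Q^2=2\omega\le C$, $|\ell|\le C$ and $\max_i|\ell_i|\le C\delta$.

*Step 1: normality under independent assignment.* The variable $W(\tilde x)$ is affine in $\tilde x_i$, with slope $L_i=\ell_i+\sum_jQ_{ij}\tilde x_j$. These slopes satisfy
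$$\max_iEL_i^2\le C\delta^2,\qquad\sum_iEL_i^2=v+\omega\le C .$$
Replace the coordinates one at a time by standard normals. By Taylor's theorem, the characteristic function at $t$ changes by at most $C|t|^3\sum_i(EL_i^2)^{3/2}=O(\delta)$.

For normal coordinates, diagonalize $Q$. Its eigenvalues $\mu_k$ sum to zero. If $\ell^\circ$ is $\ell$ in the new basis, the log characteristic function is
$$-\frac12\sum_k\Big[\log(1-it\mu_k)+\frac{t^2(\ell^\circ_k)^2}{1-it\mu_k}\Big]=-\frac{t^2v}2+O(\delta).$$

*Step 2: concentration under independent assignment.* Let $\rho_i^2=E\tilde r_i^2=e_i^2+\sum_jM_{ij}^2d_j^2$. Then $\sum_i\rho_i^2=|e|^2+\sum_im_id_i^2$ and $\max_i\rho_i\le C\delta$. Ignore indices with $\rho_i=0$.

Each of $\tilde u_i$ and $\tilde r_i/\rho_i$ is a constant in $[-1,1]$ plus $\psi_i'\tilde x$, with $|\psi_i|\le1$. Here $\psi_i$ is the column $M_i$ or $\Delta M_i/\rho_i$, respectively. For either choice and any vector $y$, we have $\sum_k\rho_k^2(\psi_k'y)^2\le C\delta^2|y|^2$. By Cauchy–Schwarz,
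$$\sum_k\rho_k^2|\psi_k'y|\le C\delta|y|.\tag{A.3}$$

Expand $\operatorname{cov}(\tilde u_i^2\tilde r_i^2,\tilde u_k^2\tilde r_k^2)/(\rho_i^2\rho_k^2)$ in joint cumulants of its eight factors. There are boundedly many terms, all cumulants are bounded, and each term contains a cumulant involving factors from both $i$ and $k$. That cumulant is a bounded multiple of $y_i'y_k$, where $y_i$ and $y_k$ are the coordinatewise products of the vectors $\psi$ from the two sides. There are two cases.

- If one side contributes a single factor, apply (A.3) to that side. The product from the other side has norm at most 1.
- Otherwise $\sum_j|y_{ij}|\le1$ and $|y_{kj}|\le|\psi_{kj}|$ for one of the factors. Apply (A.3) to each coordinate vector.

In both cases $\sum_{i,k}\rho_i^2\rho_k^2|y_i'y_k|\le C\delta$. The $w_i$ are bounded, so $\sum_iw_i\tilde u_i^2\tilde r_i^2$ has variance $O(\delta)$. The same argument applies to $|\tilde r|^2$. Also $|\tilde u|^2$ has mean $\nu$ and variance $O(n)$.

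*Step 3: coupling the numerator.* Obtain $x$ from $\tilde x$ by switching a uniformly chosen subset of the group that is too large. The pairs $(x_i,\tilde x_i)$ are exchangeable, and $P(x_i\ne\tilde x_i)=O(n^{-1/2})$. The difference $\eta=x-\tilde x$ has $E(\mathbf 1'\eta)^2=n$. By exchangeability,
$$E(y'\eta)^2\le Cn^{-1/2}|y|^2+(\mathbf 1'y)^2/n.\tag{A.4}$$
Since $\mathbf 1'\ell=\gamma\beta=o(\sqrt n)$, it follows that $\ell'\eta=o_P(1)$.

For $i\ne j$ write $Q_{ij}=Q^\circ_{ij}+g_i+g_j$, where $g$ solves $\{(n-2)I+\mathbf{11}'\}g=Q\mathbf 1$, and set $Q^\circ_{ii}=0$. Then $Q^\circ$ has zero row sums, $|g|\le C\delta/\sqrt n$ and $\operatorname{tr}(Q^\circ)^2\le C$. The terms in $g$ contribute $2(g'x)(\mathbf 1'x)-2\sum_ig_ix_i^2=O_P(\delta)$ to $x'Qx$, and likewise for $\tilde x$.

Put $\chi_{ij}=x_ix_j-\tilde x_i\tilde x_j$. Exchangeability and the zero row sums give
$$E\Big(\sum_{i\ne j}Q^\circ_{ij}\chi_{ij}\Big)^2=2\operatorname{tr}(Q^\circ)^2\,\big(E\chi_{12}^2-2E\chi_{12}\chi_{13}+E\chi_{12}\chi_{34}\big)\le CE\chi_{12}^2\to0 .$$
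Thus $x'Qx=\tilde x'Q\tilde x+o_P(1)$, and Step 1 gives the limit of $W$.

*Step 4: coupling the standard errors.* The $x_i$ are negatively associated (Joag-Dev and Proschan 1983). So the moment generating function of a nonnegative combination is at most its value under independence. Splitting $y$ by sign shows that $y'x$ is sub-Gaussian with scale $C|y|$. Hence the $u_i$ have bounded moments and $\max_i|u_i|=O_P(\sqrt{\log n})$.

Next, $|u-\tilde u|\le|\eta|=O_P(n^{1/4})$, so $D/\nu\to1$ in probability. Also $|r-\tilde r|\le|\Delta\eta|=O_P(n^{-1/4})$, so $|u\circ(r-\tilde r)|=o_P(1)$.

By (A.4) and $M\mathbf 1=0$, we have $E(u_i-\tilde u_i)^2\le Cn^{-1/2}$. Bounded sixth moments then give $E(u_i-\tilde u_i)^4\le Cn^{-1/4}$. Since $E\tilde r_i^4\le C\rho_i^4$, we get $E|(u-\tilde u)\circ\tilde r|^2\le Cn^{-1/8}$. Therefore $|u\circ r-\tilde u\circ\tilde r|=o_P(1)$.

Finally, $N/D=o_P(n^{-1/2})$, while $|u|$ and $|u\circ u|$ are $O_P(\sqrt n)$. So $\hat\varepsilon$ may be replaced by $r$ in both standard errors. Since $\max_i|\hat w_i-w_i|=o_P(1)$, Step 2 completes the proof. ∎

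By Step 4, for large $n$ some assignment has $D\ge\nu/2$ and $\max_i|u_i|\le\log n$. Let $e^\circ=u/|u|$ for such an assignment. It is a unit vector with $Me^\circ=e^\circ$ and $\max_i|e_i^\circ|\to0$. When $\lambda>0$, let $d^\circ=(h-\bar h\mathbf 1)/\lambda$.

### A.2. Coverage with a biased normal estimator

Define
$$F(\beta,v,V)=P(|\beta+\sqrt v\,G|\le c\sqrt V),$$
which is nonincreasing in $|\beta|$. Suppose $(\beta,v,V)$ converges and $\lim V>0$. By Lemma 1, coverage converges to $F$ at the limit, unless the limit has $v=0$ and $|\beta|=c\sqrt V$. That case does not arise below.

**Lemma 2.** *(a) If $V>0$ and $\beta^2+v\le V$, then $F\ge2\Phi(c)-1$.*

*(b) As $\beta^2/v\to0$ and $V/v\to1$,*
$$F=2\Phi(c)-1+c\phi(c)\frac{V-v-\beta^2}{v}+O\Big(\frac{\beta^4+(V-v)^2}{v^2}\Big).$$

*Proof.* Part (b) is a Taylor expansion. Part (a) is Kaplan and Liu's (2024) inequality, and a proof is included for completeness.

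Take $V=1$ and $\beta\ge0$. Since $\beta<c$, $F$ decreases in $v$, so take $v=\sigma^2=1-\beta^2$. Along this curve,
$$\sigma^3\frac{dF}{d\beta}=(1+c\beta)\phi\Big(\frac{c+\beta}\sigma\Big)-(1-c\beta)\phi\Big(\frac{c-\beta}\sigma\Big).$$
This is positive if $c\beta\ge1$. Otherwise it is nonnegative exactly when $\operatorname{artanh}(c\beta)\ge c\beta/(1-\beta^2)$. That inequality holds term by term in the power series, because $c^{2k}\ge3^k\ge2k+1$. So $F$ is smallest at $\beta=0$. ∎

### A.3. Proof of Theorem 1

Here $\lambda\le\sqrt n\,h_{\max}$, so Lemma 1 applies by (A.1). By (A.2), $\omega\to0$.

In $L^4$, the variable $\tilde u_i$ differs from $\tilde x_i$ by at most $C\sqrt{h_{\max}}$. The squared $L^4$ distances from $\tilde r_i$ to $e_i+d_i\tilde x_i$ sum to at most $C\sum_jh_jd_j^2\to0$. Since $\tilde x_i(e_i+d_i\tilde x_i)=d_i+(e_i+\gamma d_i)\tilde x_i$, every sandwich estimator has
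$$v=|e+\gamma d|^2+o(1),\qquad V=v+|d|^2+o(1).$$
The same holds for the conventional estimator if $\gamma\to0$. In particular, $V$ is bounded away from zero.

If $\lambda_\infty\le1$, validity follows from (A.1) and Lemma 2(a).

If $\lambda_\infty>1$, take $e=e^\circ$ and $d=\theta d^\circ/\lambda$ for a fixed $\theta>0$. These outcomes are regular, with $\beta=-\theta$ and $V-v\to\theta^2/\lambda_\infty^2$. Lemma 2(b) gives undercoverage when $\theta$ is small. This proves (a).

For (b), let $t=\lim|d|^2/V$. Then $v/V\to1-t$ and $\lim|\beta|/\sqrt V\le\lambda_\infty\sqrt t$, which gives (4.1). In a balanced design, equality holds for $e=\sqrt{1-t}\,e^\circ$ and $d=\sqrt t\,d^\circ$. These outcomes are regular if $\lambda_\infty>0$. If $\lambda_\infty=0$, the minimum is attained at $t=0$.

For (c), take $t=1$ in this construction. The absolute $t$-statistic converges in probability to $\lambda_\infty>c$. ∎

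### A.4. Proof of Theorem 2

(a) When $\gamma\to0$, (A.2) gives
$$V-v-\beta^2=R(d)+o(1),\qquad R(d)=\sum_im_id_i^2-\omega-\beta^2 .$$

Suppose the criterion holds. Then $\lambda$ is bounded. Otherwise, along a subsequence, $\max_i|d_i^\circ|\to0$ and $R(d^\circ)\le1-\lambda^2\to-\infty$.

Consider any regular outcomes. If $|d|\to0$, then $R(d)\to0$. If $|d|$ has a positive limit, the criterion applies to $d/|d|$. Either way, $\liminf R(d)\ge0$. Since $V\ge(1-h_{\max})s^2$, Lemmas 1 and 2(a) give validity.

Conversely, suppose that $R(y)\le-\epsilon<0$ along a subsequence of admissible unit vectors $y$. Write $R(y)=R_1-R_2$, where $R_1=\sum_im_iy_i^2\le1$ and $R_2\ge R_1+\epsilon$. Take $e=e^\circ$ and $d=\theta y/\sqrt{R_2}$. These outcomes are regular, and
$$\omega+\beta^2=\theta^2,\qquad v=1+\omega+o(1),\qquad 1\le V\le1+\frac{\theta^2}{1+\epsilon}.$$
Lemma 2(b) gives undercoverage for small fixed $\theta$.

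(b) By (A.1) and (A.2), $R(d)\ge(1-3h_{\max}-\lambda^2)|d|^2$. Part (a) therefore covers the conventional interval.

For HC3 we use a decomposition in the spirit of Efron and Stein (1981). Put
$$\xi_i=\sum_{j\ne i}M_{ij}\tilde x_j,\qquad\zeta_i=\sum_{j\ne i}M_{ij}d_j\tilde x_j,\qquad J_i=m_id_i+\xi_i(e_i+\zeta_i)/m_i .$$
Multiplying out gives $\tilde u_i\tilde r_i/m_i=\tilde x_iL_i+J_i$, with $L_i$ as in Step 1. Neither $L_i$ nor $J_i$ involves $\tilde x_i$. Hence
$$V_{\rm HC3}=v+\omega+\sum_iEJ_i^2,\qquad EJ_i=m_id_i+m_i^{-1}\sum_{j\ne i}H_{ij}^2d_j.\tag{A.5}$$
By (A.2), (4.2) and (A.1),
$$\begin{aligned}\sum_i(EJ_i)^2&\ge\sum_im_i^2d_i^2+2\sum_{i\ne j}H_{ij}^2d_id_j\\&\ge\sum_i(1-h_i)(1-3h_i)d_i^2\ \ge\ (1-4h_{\max})|d|^2\ \ge\ \beta^2 .\end{aligned}$$
Since $h_{\max}\le1/4$, we also have $V_{\rm HC3}\ge|\ell|^2+3|d|^2/16$, which is bounded away from zero. Lemmas 1 and 2(a) apply. ∎

### A.5. Proof of Theorem 3

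Write $m=1-\alpha$. Because $\sum_id_i=0$, the vector with entries $\sum_{j\ne i}H_{ij}^2d_j$ equals $\Theta d-\alpha m\,d/n$, and its norm tends to zero. Thus
$$\omega=\alpha m|d|^2+o(1),\qquad\sum_i(EJ_i)^2=m^2|d|^2+o(1).$$
The third and fourth cumulants of $\tilde x_i$ are $\gamma$ and $\gamma^2-2$. With all sums over $j\ne i$,
$$\begin{aligned}m_i^2\operatorname{var}J_i={}&h_im_i\Big(e_i^2+\sum_jH_{ij}^2d_j^2\Big)+\Big(\sum_jH_{ij}^2d_j\Big)^2\\&+2\gamma e_i\sum_jM_{ij}^3d_j+(\gamma^2-2)\sum_jH_{ij}^4d_j^2 .\end{aligned}$$
Sum over $i$. The second term contributes $o(1)$, as just shown. So do the last two, since $\max_{i\ne j}H_{ij}^2\le\|\Theta\|+1/n\to0$ and $\sum_jH_{ij}^2\le1$. Hence $\sum_i\operatorname{var}J_i=(\alpha/m)|e|^2+\alpha^2|d|^2+o(1)$. By (A.5), up to $o(1)$,
$$\begin{gathered}v=|e+\gamma md|^2+\alpha m|d|^2,\qquad V_{\rm conv}=|e|^2+m|d|^2,\\ V_{\rm HC3}=v+\frac\alpha m|e|^2+(1-\alpha m)|d|^2,\\ V_{\rm HC1}=V_{\rm HC2}=mV_{\rm HC3},\qquad V_{\rm HC0}=m^2V_{\rm HC3}.\end{gathered}\tag{A.6}$$
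All of these are bounded away from zero, and $\beta^2\le\Lambda|d|^2+o(1)$. Part (b) follows from Lemma 2(a).

For (a), let $\gamma\to0$. The three estimators then have $V=|e|^2+m|d|^2$ and $V-v=m^2|d|^2$, up to $o(1)$. Lemma 2(a) gives validity if $\Lambda\le m^2$. If $\Lambda>m^2$, take $e=e^\circ$ and $d=\theta d^\circ$ with $\theta$ small, and apply Lemma 2(b).

With $t=\lim m|d|^2/V$, we have $v/V\to1-mt$ and $\lim\beta^2/V\le\Lambda t/m$. Equality holds for $e=\sqrt{1-t}\,e^\circ$ and $d=\sqrt{t/m}\,d^\circ$; if $\Lambda=0$, only $t=0$ is needed. This proves (4.3).

For (c), take $e=e^\circ$ and $d=\theta e^\circ$. At $\theta=0$, $V_{\rm HC0}/v\to m<1$. For small $\theta$, up to $O(\theta^2)+o(1)$,
$$v=1+2\gamma m\theta,\qquad V_{\rm conv}=1,\qquad V_{\rm HC1}=V_{\rm HC2}=1+2\gamma m^2\theta .$$
If $\lim\gamma\ne0$, a small $\theta$ of the same sign makes $\lim V/v<1$. This gives undercoverage whatever the value of $\beta$. ∎

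### A.6. Proof of Corollary 3.1

*Leaving out four rows.* Let $X_0$ have rows $(1,z_i)$, $i=5,\dots,n$. Multiplying its rows by independent random signs preserves $X_0'X_0$. It also makes all entries independent, symmetric and sub-Gaussian, with variance 1.

For such a matrix, with aspect ratio tending to $\alpha\in(0,1)$, the smallest singular value is at least $c_1\sqrt n$ with probability at least $1-e^{-c_2n}$, for some constants $c_1,c_2>0$ (Litvak et al. 2005). Call this event $\Omega$. Its complement contributes $o(1)$ to the expectations involving $H$ below, because $|H_{ij}|\le1$.

Let $P$ be the lower right $K\times K$ block of $(X_0'X_0)^{-1}$, which is the inverse of the centered Gram matrix. On $\Omega$, $\|P\|\le C/n$. The following quantities are bounded on $\Omega$ and converge in probability:
$$\tau:=\operatorname{tr}P\to\frac\alpha{1-\alpha},\qquad n\operatorname{tr}P^2\to\frac\alpha{(1-\alpha)^3},\qquad n\sum_kP_{kk}^2\to\frac\alpha{(1-\alpha)^2}.\tag{A.7}$$
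The first two follow from the Marchenko–Pastur law, whose first two inverse moments are $(1-\alpha)^{-1}$ and $(1-\alpha)^{-3}$. Centering is a rank-one change and does not affect that law.

For the third, $1/P_{kk}$ is the squared distance from the $k$th covariate column to the span of the other columns of $X_0$. Given linearly independent other columns, it has mean $n-4-K$ and variance $O(n)$. Thus $nP_{kk}\to(1-\alpha)^{-1}$ in probability. Exchangeability and boundedness give the limit.

From now on, $O(\cdot)$ for a random variable refers to each fixed $L^r$ norm, conditional on $X_0$ and uniformly on $\Omega$. For $i,j\le4$, put
$$\Xi_{ij}=\sqrt n\,(z_iPz_j'-\tau1_{i=j}).$$
By the Hanson–Wright inequality, a centered quadratic form in these variables has $L^r$ norm at most $C_r$ times the Frobenius norm of its matrix. So $\Xi_{ij}=O(1)$.

By Woodbury's identity, the leading $4\times4$ block of $M$ is $(I+\Gamma)^{-1}$, where
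$$\Gamma_{ij}=(1,z_i)(X_0'X_0)^{-1}(1,z_j)'=\tau1_{i=j}+n^{-1/2}\Xi_{ij}+O(n^{-1}).$$
The matrix $\Gamma$ is positive semidefinite. With $\kappa=(1+\tau)^{-1}\to1-\alpha$, the resolvent identity therefore gives
$$\sqrt n\,\{H_{ij}-(1-\kappa)1_{i=j}\}=\kappa^2\Xi_{ij}+O(n^{-1/2}).\tag{A.8}$$

*The diagonal.* Given $X_0$, the four $\Xi_{ii}$ are independent and centered. By (A.7),
$$\kappa^4\operatorname{var}(\Xi_{11}\mid X_0)=\kappa^4\Big\{2n\operatorname{tr}P^2+(\mu-3)n\sum_kP_{kk}^2\Big\}\to\Lambda .$$
Now $\lambda^2=(2n)^{-1}\sum_{i,j}(h_i-h_j)^2$. Exchangeability and (A.8) give $E\lambda^2\to\Lambda$ and
$$E\lambda^4=\frac{n^2}4E\{(h_1-h_2)^2(h_3-h_4)^2\}+o(1)\to\Lambda^2 .$$
Thus $\lambda^2\to\Lambda$ in probability. By Jensen's inequality, $E\sum_i(h_i-\bar h)^4\le nE(h_1-h_2)^4\le C/n$. So $\max_i|h_i-\bar h|=O_P(n^{-1/4})$.

*The off-diagonal entries.* Let $\sigma^2=n\operatorname{tr}P^2$ and $\chi_{ij}=\Xi_{ij}^2-\sigma^2$. By (A.7) and (A.8), $n\Theta_{ij}-\kappa^4\chi_{ij}\to0$ in $L^4$ on $\Omega$. Only $O(n^3)$ terms of $\operatorname{tr}\Theta^4$ have a repeated index. Hence
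$$E\operatorname{tr}\Theta^4=E(\kappa^{16}\chi_{12}\chi_{23}\chi_{34}\chi_{41}1_\Omega)+o(1)=E(\kappa^{16}f^21_\Omega)+o(1),$$
where $f=E(\chi_{12}\chi_{23}\mid X_0,z_1,z_3)$. With $y=\sqrt nPz_1'$ and $w=\sqrt nPz_3'$,
$$f=(|y|^2-\sigma^2)(|w|^2-\sigma^2)+2(y'w)^2+(\mu-3)\sum_ky_k^2w_k^2 .$$
Each of $|y|^2-\sigma^2$, $|w|^2-\sigma^2$, $y'w$, $y_k$ and $w_k$ is $O(n^{-1/2})$. So $f=O(n^{-1})$, and $E\|\Theta\|^4\le E\operatorname{tr}\Theta^4\to0$.

*Conclusion.* Every subsequence has a further subsequence along which Condition 3 holds almost surely, so Theorem 3 applies. Its counterexamples have $\delta\le n^{-1/8}$ with probability tending to one.

For $\mu=3$, the inequality $\Lambda\le(1-\alpha)^2$ is $2\alpha\le1-\alpha$. For $\mu=1$, it is $2\alpha^2\le1-\alpha$. In both cases $\Lambda+\alpha(1-\alpha)\le3/4$. ∎

### A.7. Proof of Theorem 4

The expansion of the estimator is due to Lei and Ding (2021). It is derived here together with the sandwich limit. Scale $|a^*|+|b^*|$ to be bounded away from zero and infinity.

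Write $H=UU'$, where $U$ has orthonormal columns and rows $U_i$. Put
$$\Sigma=U'\operatorname{diag}(T)U/p,\qquad g=\sqrt{q/p}\,U'x,\qquad f=\sqrt{q/p}\,U'(x\circ a^*).$$
For $0<\epsilon<1$, the matrix Chernoff bound for sampling without replacement (Tropp 2011) gives
$$P(\|\Sigma-I\|>\epsilon)\le2(K+1)\exp\{-p\epsilon^2/(3h_{\max})\}\to0 .$$
Since $\operatorname{cov}(x)\preceq2I$, we have $E|g|^2\le CK$ and $E|f|^2\le Ch_{\max}$. Thus $|g||f|=O_P(1)$.

The interacted regression fits the two groups separately. Its estimate of $\bar a$ is $\hat a=(np)^{-1}\sum_iT_i\pi_ia_i$, where $\pi=U\Sigma^{-1}U'\mathbf 1=\mathbf 1-U\Sigma^{-1}g$. This estimate is exact for linear outcomes, so
$$n(\hat a-\bar a)=\sqrt{q/p}\,x'a^*-g'\Sigma^{-1}f=\sqrt{q/p}\,x'a^*-(q/p)\,x'H(x\circ a^*)+o_P(1).$$
Define $Q$ as in Lemma 1 with $d=a^*$. Then
$$x'H(x\circ a^*)=h'a^*+\gamma(h\circ a^*)'x-\tfrac12x'Qx=h'a^*+o_P(1),$$
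by Step 3 and (A.2).

The residuals in group $A$ are $a_i^*-U_i\Sigma^{-1}f$, and $|U\Sigma^{-1}f|=o_P(1)$. The fitted leverages are uniformly $O_P(h_{\max})$, and $\max_i|\pi_i|=O_P(1)$. Also
$$\sum_i(a_i^*)^2(\pi_i-1)^2\le2\sum_i(a_i^*)^2(U_ig)^2+Ch_{\max}|g|^2\|\Sigma^{-1}-I\|^2=o_P(1).$$
Regularity gives $\sum_iT_i(a_i^*)^2=p|a^*|^2+o_P(1)$. So group $A$ contributes $|a^*|^2/p+o_P(1)$ to $n^2\,\mathrm{SE}^2$.

Treat group $B$ in the same way, and apply the linear case of Steps 1 and 3 to $x'(qa^*+pb^*)$. The conclusions of Lemma 1 follow for $\widehat{\mathrm{ATE}}_{\rm interact}$, with
$$\beta=-\sqrt{pq}\,(Mh)'\Big(\frac qpa^*-\frac pqb^*\Big),\qquad v=|qa^*+pb^*|^2,\qquad V=v+pq|a^*-b^*|^2 .$$
Note that $\lambda^2\le(K+1)h_{\max}$ is bounded, so $\max_i|(Mh)_i|\le h_{\max}+\lambda\sqrt{h_{\max}}\to0$. There are three cases.

- If $\lambda_\infty^*=0$, then $\beta\to0$ and the interval is valid.
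- If $\lambda_\infty^*>0$, the regular outcomes $a=b=Mh/\lambda^*$ give $v=V=1$ and $\beta=-\gamma\lambda^*$. This proves the last assertion of the theorem, and invalidity when $p_A\ne1/2$.
- If $p_A=1/2$, then $\beta^2\le(\lambda^*)^2(V-v)+o(1)$. Lemma 2(a) gives validity when $\lambda_\infty^*\le1$. When $\lambda_\infty^*>1$, take $a=e^\circ+\theta Mh$ and $b=e^\circ-\theta Mh$ with $\theta$ small, and apply Lemma 2(b). ∎
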